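# Solitary founders: How many cultures are needed to recover joint outcome patterns from aggregate counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregate counts and a calibrated reference identify which of $d$ outcomes arise together in a founder's lineage, but the identifying formula has up to $2^d$ terms. We bound the number of cultures that the best estimator needs. We assume a bounded founder number or Poisson intensity, a known mean, and a reference with bounded relative second moment. The error is fixed and sufficiently small, and we take the worst case over outcome laws and references.

Let $\kappa$ be the fraction of founders that are alone in their culture. If $\kappa>2^{-(r+1)}$ for an integer $r\ge1$, then $\exp\{O((\log d)^r)\}$ cultures suffice for all patterns, even when the seeding law is unknown. Every positive integer exponent occurs: for an explicit law with at most three founders per culture, the requirement is $\exp\{(\log d)^{r+o(1)}\}$. Mixed-Poisson seeding can also force arbitrarily large exponents. If the smallest positive founder number is $k\ge2$, the requirement lies between $\exp\{c\,d^{(k-1)/(2k-1)}\}$ and $\exp\{C\sqrt d\log d\}$, even with exact founder counts. These are asymptotic statements about information, with no claim of fast computation.

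## 1. What does a joint pattern cost?

Suppose that an assay scores $d$ alterations and that we want the probability of each combination within one founder's lineage. With tracked lineages, the empirical frequencies from $O(\delta^{-2})$ founders are all accurate to within $\delta$, whatever the size of the panel. Now place one, two or three founders in each well, and record only the totals and a noisy reference. Some wells still show a single lineage, but we do not know which ones. How many more wells are needed?

Wang's Pachinko framework [1] proves that the pattern probabilities are identified. It recovers the probability that each subset of outcomes is absent and then applies inclusion–exclusion. That article tests two channels and cautions that its formula does not scale. It leaves open whether the difficulty belongs to the formula or to the experiment.

Three lines of work are close to this question. Decompounding recovers a summand distribution from random sums [2,3]. For scalar summands and a known count law, Belomestny, Morozova and Panov [4] obtain rates under a nonvanishing-derivative condition, and show that sums which never have exactly one term are harder. Population recovery estimates pattern probabilities after independent noise on each coordinate. At fixed noise and error, its cost is polynomial for erasures and $\exp\{\Theta(d^{1/3})\}$ for bit flips [5–7]. Approximate inclusion–exclusion estimates a union from intersections of order about $\sqrt d$ [8,9], and Gao and Gao [10] show that $2^{\Theta(\sqrt d)}$ adaptive intersection queries are required.

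These results do not settle the present problem. Here the noise consists of other founders, so it is unknown and arbitrarily dependent across channels. A culture also supplies a full count vector, which a bound on queries does not cover. We show that the exponential cost can always be reduced under bounded seeding, but that it cannot in general be made polynomial.

## 2. The experiment and its cost

A culture has $F$ founders. Their marks $V_i\in\mathbb N_0^d$ are independent, have an unrestricted common law $\mu$, and are independent of seeding. We observe $Y=\sum_{i\le F}V_i$ and a reference $Z\ge0$. A founder's *pattern* is the set of its positive channels.

A seeding variable $S$ covers both designs of [1]. In the intensity design, $F\mid S\sim\operatorname{Poisson}(S)$. In the actual-founder design, $S=F$. The mean $m=\mathbb E[F]>0$ is known, and

$$
\mathbb E[Z\mid S,Y]=c_ZS,\qquad S\le B,\qquad \mathbb E[Z^2]\le v\,(\mathbb E[Z])^2. \tag{1}
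$$

The scale $c_Z>0$ is unknown, while $B\ge1$ and $v\ge B/m$ are fixed. The first condition is Wang's. The other two are additional assumptions. Define

$$
G(x)=\mathbb E[x^F],\qquad \widetilde G(x)=\mathbb E[Sx^F],\qquad \kappa=\frac{\mathbb P(F=1)}{m}.
$$

Then $\widetilde G=G'$ in the intensity design and $\widetilde G=xG'$ in the actual-founder design. We call $\kappa$ the *solitary fraction*.

Fix the seeding law. Let $N(d,\delta)$ be the least number of independent cultures from which some estimator recovers all $2^d$ pattern probabilities, each to within $\delta$, with probability at least $2/3$. It must do so for every $\mu$ and every reference satisfying (1).

Our lower bounds hold for one prespecified pattern and for estimators that know the seeding law. Our upper bounds on $N$ are attained knowing only the design, $m$ and $B$. Positive constants $c,C$ may depend on the seeding law, $B$, $v$ and $r$, but never on $d$ or $\mu$.

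## 3. Recovering every pattern without summing every term

Let $r\ge1$ be an integer. If $\kappa>2^{-(r+1)}$, then for $d\ge3$ and $0<\delta\le1/2$,

$$
\log N(d,\delta)\le C(\log d)^r\log(1/\delta). \tag{2}
$$

Every bounded intensity design has $\kappa>0$, so its cost is at most quasi-polynomial. For example, the shared-exposure benchmark of [1] has $\kappa\approx0.021$, and (2) applies with $r=5$. If the seeding law is known, (2) needs no reference. Appendix A gives the estimator and the proof.

### 3.1 Why solitary founders help

The difference between two candidate outcome laws reaches the data after a convolution. The convolving distribution does nothing with probability at least $\kappa$. When that probability exceeds one-half, the convolution has a stable inverse.

Otherwise we condition on the absence of a few outcomes, which raises the probability of doing nothing. Where no short list of absences raises it enough, each remaining outcome is rarely added by another founder. An approximate inverse is then available. One round of conditioning nearly doubles the probability and multiplies the logarithm of the cost by $O(\log d)$.

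## 4. Can another estimator remove the logarithms?

Suppose that some complex number $x_0$ satisfies

$$
G'(x_0)=G''(x_0)=0,\qquad 0<|x_0|<\frac1{2^r-1}. \tag{3}
$$

Then there is $\delta_0>0$ such that, for all large $d$,

$$
\log N(d,\delta_0)\ge c\left(\frac{\log d}{\log\log d}\right)^r. \tag{4}
$$

If no reference is measured, the condition on $G''$ can be dropped. The proof is in Appendix B. Appendix C derives three consequences, each valid for every $r\ge1$ and every sufficiently small fixed $\delta$.

**(a) Three founders produce every exponent.** In the actual-founder design, let $F=1,2,3$ have probabilities in the ratio $3:3\cdot2^r:4^r$. Then

$$
N(d,\delta)=\exp\{(\log d)^{r+o(1)}\}. \tag{5}
$$

For the ratio $3:12:16$, almost one well in ten contains a single founder, and yet no polynomial number of wells is enough.

**(b) Without a reference, the thresholds are sharp.** If $F\in\{1,2\}$ has a known law with $2^{-(r+1)}<\kappa<2^{-r}$, the cost of recovery from $Y$ alone is also given by (5).

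**(c) Poisson mixing admits no universal exponent.** There is an intensity design with three exposure levels for which (4) holds.

## 5. When no founder is ever alone

In the actual-founder design, let $k\ge2$ be the smallest positive value of $F$. For fixed $0<\delta<1/3$ and large $d$,

$$
c\,d^{(k-1)/(2k-1)}\le\log N(d,\delta)\le C_\delta\sqrt d\,\log d. \tag{6}
$$

The lower bound holds even for the perfect reference $Z=F$. Its exponent tends to $1/2$ as $k$ grows. No smaller power of $d$ therefore covers all bounded seeding laws.

Among the six seeding regimes simulated in [1], exactly five founders per well gave the actual-founder estimator its smallest error for a single outcome. For joint patterns, the same design needs $\exp\{c\,d^{4/9}\}$ wells in the worst case. Poisson seeding with the same mean needs at most quasi-polynomially many. A design chosen for one endpoint can thus be a poor choice for a large panel.

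## 6. What the bounds establish, and what remains open

Under (1), the worst-case cost of joint recovery is at most quasi-polynomial exactly when solitary founders occur. Recognizing those founders is a further resource. With exact founder counts and $\kappa>0$, retaining the one-founder wells reduces the cost to $O(\delta^{-2})$.

The lower bound (4) uses a binary reference. It shows the limit of the conditional mean assumption, and a more informative reference can escape it. The hard outcome laws also have large clone sizes, which the model of [1] permits. We do not claim that they describe typical biology.

Three mathematical gaps remain. The estimator has no running-time guarantee. The exponents in (6) differ for fixed $k$. Finally, (2) need not be sharp for an individual seeding law. Example (a) has $\kappa=(2^r+1)^{-2}$, so it shows only that the exponent $\log_2(1/\kappa)$ cannot be reduced by more than a factor of about two when a reference is available.

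| Earlier work | Established contribution | Addition here |
|---|---|---|
| Pachinko [1] | Identification of joint patterns | Bounds on the best possible sample size |
| Decompounding [2–4] | Scalar summands with a known count law | Growing dimension and unknown seeding |
| Population recovery [5–7] | Independent coordinate noise | Dependent noise and the hierarchy (5) |
| Approximate inclusion–exclusion [8–10] | Degree and query bounds | Lower bounds for complete aggregate counts |

## Appendix A. Sufficient numbers of cultures: statements and proofs

Products of measures denote convolution, and scalars denote multiples of the convolution identity. We write $\|\cdot\|$ for the $\ell^1$ norm. By (1), the law of $Y$ is $G(\mu)$, and

$$
\frac{m\,\mathbb E[Z\mathbf 1\{Y\in E\}]}{\mathbb E[Z]}=\widetilde G(\mu)(E).
$$

### A.1 Stability on zero sets

Map each count vector to its set $X\subseteq[d]$ of zero channels. Addition becomes intersection, and the identity becomes the point mass at $[d]$. For measures on these sets, define

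$$
\mathcal C(R,U)=\{X:R\subseteq X,\ X\cap U=\varnothing\},
$$

$$
\|f\|_*=\max_{R,U}|f(\mathcal C(R,U))|,\qquad
\|f\|_0=\max_U|f(\mathcal C(\varnothing,U))|.
$$

We call $\mathcal C(R,U)$ a subcube. Each pattern is a subcube.

For fixed $X'$, the event $\{X:X\cap X'\in\mathcal C(R,U)\}$ is either empty or $\mathcal C(R,U\cap X')$. Hence $\|fg\|_*\le\|f\|_*\|g\|$, and likewise for $\|\cdot\|_0$.

Let $f_R$ be the restriction of $f$ to $\{X\supseteq R\}$. Then $(fg)_R=f_Rg_R$ and $\|f\|_*=\max_R\|f_R\|_0$. Restriction to a subcube never increases $\|\cdot\|_*$.

**Lemma 1 (Rare removals).** *Let $P$ be a nonnegative measure with $P\{X:j\notin X\}\le\tau$ for every $j\in U$. For complex $t$ with $|t|\tau\le2/5$,*

$$
\left|e^{t(P-\|P\|)}(\mathcal C(\varnothing,U))\right|\le1.
$$

*Proof.* We use induction on $|U|$, for all $P$ at once. If $U$ is empty, the expression is the total mass, which is one.

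Otherwise choose $j\in U$. Write $P=P'+P''$, where $P'$ is carried by sets containing $j$ and $P''$ by sets omitting it. Put $\sigma=\|P''\|\le\tau$. Then

$$
e^{t(P-\|P\|)}=e^{t(P'-\|P'\|)}\,e^{-t\sigma}\sum_{i\ge0}\frac{t^i(P'')^i}{i!}.
$$

The term $i=0$ is carried by sets containing $j$ and contributes zero. For $i\ge1$, each set $X''$ charged by $(P'')^i$ omits $j$. The induction hypothesis therefore applies to $P'$ and $U\cap X''$. The total is at most $e^{|t|\sigma}(e^{|t|\sigma}-1)\le e^{2/5}(e^{2/5}-1)<1$. ∎

This induction resembles the clause-by-clause argument behind switching lemmas [11]. The greedy partition in the next proof follows the fingerprint idea of Kleitman and Winston [12].

**Proposition 2 (Stability under dependent noise).** *Let $r\ge0$ be an integer and $2^{-(r+1)}<\kappa\le1$. There is $C=C(r,\kappa)$ with the following property. For $d\ge3$, $0<\delta\le1/2$, every probability measure $Q$ with $Q(\{[d]\})\ge\kappa$, and every signed measure $f$,*

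$$
\|f\|_*\le\delta\|f\|+\delta^{-C(\log d)^r}\|fQ\|_*. \tag{A.1}
$$

*Proof.* If $\kappa>1/2$, write $fQ=\kappa f+f(Q-\kappa)$. This gives $\|fQ\|_*\ge(2\kappa-1)\|f\|_*$, which proves the claim and covers $r=0$.

Now let $\kappa\le1/2$ and argue by induction on $r$. Choose $\gamma\in(1/2,1)$ with $\kappa/\gamma>2^{-r}$. Choose an integer $1\le k\le C\log(1/\delta)$ such that

$$
e\sqrt k\left(\frac{1-\gamma}{\gamma}\right)^k\le\frac\delta2,
\qquad\text{and put}\qquad \tau=\frac{2(1-\gamma)}{5k}.
$$

*The partition.* Write $h(R)=\|Q_R\|\ge\kappa$. Build a decision tree starting from $R=U=\varnothing$. As long as $h(R)\ge\gamma$ and some $j\notin R\cup U$ has $h(R)-h(R\cup\{j\})>\tau$, query the least such $j$. Add it to $R$ if $j\in X$, and to $U$ otherwise.

The leaves partition all sets into subcubes $\mathcal C(R,U)$. Different leaves have different $R$, and $|R|\le1/\tau$. There are thus at most $(d+1)^{1/\tau}$ leaves. Call a leaf *light* if $h(R)<\gamma$ and *slow* otherwise. Split $f=f^{\rm light}+f^{\rm slow}$ accordingly.

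*Light leaves.* The probability measure $Q_R/h(R)$ gives the identity mass at least $\kappa/\gamma>2^{-r}$. Apply the induction hypothesis to it and $f_R$, with accuracy $\delta'=\tfrac12\delta\,3^{-k}(d+1)^{-1/\tau}$. Summing over the light leaves gives

$$
\|f^{\rm light}\|_*\le(d+1)^{1/\tau}\left\{\delta'\|f\|+\kappa^{-1}(\delta')^{-C(\log d)^{r-1}}\|fQ\|_*\right\}. \tag{A.2}
$$

*Slow leaves.* Let $X$ lie in a slow leaf $\mathcal C(R,U)$, and let $\mathbf e_X$ be its point mass. Every $j\in X$ satisfies $Q_R\{X':j\notin X'\}\le\tau$. Moreover,

$$
Q-\gamma=(Q_R-h(R))+W,\qquad W=(h(R)-\gamma)+(Q-Q_R),
$$

where $W$ is nonnegative with mass $1-\gamma$. Lemma 1, applied to subsets of $X$, gives

$$
\|\mathbf e_Xe^{t(Q-\gamma)}\|_0\le e^{|t|(1-\gamma)}\qquad\text{for }|t|\le\frac{k}{1-\gamma}.
$$

Cauchy's estimate for the coefficient of $t^k$, together with $k!\le e\sqrt k\,(k/e)^k$, yields $\|\mathbf e_X(Q-\gamma)^k\|_0\le e\sqrt k\,(1-\gamma)^k$. Consequently

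$$
\|f^{\rm slow}(1-Q/\gamma)^k\|_0\le\tfrac12\delta\|f\|. \tag{A.3}
$$

*Combination.* We have

$$
f=f(1-Q/\gamma)^k+fQ\,\gamma^{-1}\sum_{i<k}(1-Q/\gamma)^i,
$$

and $\|1-Q/\gamma\|\le3$. By (A.3),

$$
\|f\|_0\le\tfrac12\delta\|f\|+3^k\|f^{\rm light}\|_*+3^k\|fQ\|_*.
$$

Insert (A.2) and use $\log(1/\delta')\le C\log d\,\log(1/\delta)$. This proves (A.1) with $\|f\|_0$ on the left.

Finally, apply that inequality to $f_R$ and $Q_R/h(R)$ for each $R$. The identity still has mass at least $\kappa$, and $\|f_RQ_R/h(R)\|_*\le\kappa^{-1}\|fQ\|_*$. Taking the maximum over $R$ proves (A.1). ∎

### A.2 Fitting an unknown seeding law

We use a minimum-distance estimator, in the tradition of [13]. Let $\mathcal E$ consist of the subcube events and the events $\{|Y|\le j\}$, where $|Y|$ is the total count. For $E\in\mathcal E$, estimate $G(\mu)(E)$ and $\widetilde G(\mu)(E)$ from $n$ cultures by

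$$
\frac1n\sum_i\mathbf 1_E(Y_i)\qquad\text{and}\qquad
m\,\frac{\sum_iZ_i\mathbf 1_E(Y_i)}{\sum_iZ_i},
$$

with $0/0=0$. Consider all mark laws and all seeding laws with $S\le B$ and mean $m$. Choose a model whose largest discrepancy from these estimates is within $1/n$ of the infimum. A countable dense family of models makes the choice measurable. Report the pattern probabilities of the chosen model.

**Lemma 3 (The reference removes the seeding law).** *Let $(G_1,\mu_1)$ be the true model and $(G_2,\mu_2)$ the fitted model. There is an absolute $\omega>0$ such that, if $0<\varepsilon\le1$ and $n\ge Cd/\varepsilon^2$, then with probability at least $2/3$,*

$$
\|\Gamma(\mu_1)-\Gamma(\mu_2)\|_*\le C\varepsilon^\omega
\qquad\text{for }\Gamma=G_1\text{ and }\Gamma=\widetilde G_1. \tag{A.4}
$$

*Proof.* The class $\mathcal E$ is the union of at most $3^d+1$ sets and a chain, so its VC dimension is $O(d)$. The VC maximal inequality [14, Theorems 2.6.7 and 2.14.1] bounds the expected supremum of the empirical error for $Z\mathbf 1_E$ by $C(d\,\mathbb E[Z^2]/n)^{1/2}$. The same holds with $Z$ replaced by one. The class contains the whole space, so it also controls the denominator.

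By Markov's inequality, the true model has discrepancy at most $\varepsilon/4$ with probability at least $2/3$. On that event, the two models agree to within $\varepsilon$ on $\mathcal E$, in both the weighted and the unweighted measure.

Let $\phi_i(s)=\int s^{|V|}\,d\mu_i$. For $0\le s<1$, the function $y\mapsto s^y$ is a mixture of the indicators of $\{y\le j\}$. Hence, on $[0,1]$,

$$
|G_1\circ\phi_1-G_2\circ\phi_2|\le\varepsilon,\qquad
|\widetilde G_1\circ\phi_1-\widetilde G_2\circ\phi_2|\le\varepsilon.
$$

Put $D=G_1-G_2$, $\widetilde D=\widetilde G_1-\widetilde G_2$ and $p=1-\mu_2(\{0\})$. It suffices to bound $\|D(\mu_2)\|$ and $\|\widetilde D(\mu_2)\|$ by $C\varepsilon^\omega$. Both vanish if $p=0$, so assume $p>0$.

For $x\in[1-p/2,1]$, choose $s$ with $\phi_2(s)=x$, and put $x'=\phi_1(s)$. By convexity, the chord of $G_1$ between $x$ and $x'$ has slope at least $2\{G_1(1/2)-G_1(0)\}>0$. Thus $|x-x'|\le C(|D(x)|+\varepsilon)$. Since $\widetilde G_1$ is Lipschitz on $[0,1]$,

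$$
|D'(x)|\le2|\widetilde D(x)|\le C(|D(x)|+\varepsilon).
$$

Gronwall's inequality and $D(1)=0$ give $|D|,|\widetilde D|\le C\varepsilon$ on $[1-p/2,1]$.

The entire function $\Psi(w)=D(1+pw)$ is bounded by $2Be^{4B}$ on $|w|\le4$ and by $C\varepsilon$ on $[-1/2,0]$. Let $\omega>0$ be the minimum, over $|w|=3$, of the harmonic measure of this segment in the slit disc of radius four. Subharmonicity of $\log|\Psi|$ gives $|\Psi|\le C\varepsilon^\omega$ on $|w|=3$. Since $\|(\mu_2-1)/p\|=2$, Cauchy's estimates give

$$
\|D(\mu_2)\|=\|\Psi((\mu_2-1)/p)\|\le C\varepsilon^\omega\sum_{j\ge0}(2/3)^j.
$$

The same argument applies to $\widetilde D$. ∎

**Proposition 4 (Upper bounds).** *Assume (1) and let $r\ge1$. Suppose that a linear combination $\Gamma$ of $G$ and $\widetilde G$ has nonnegative Taylor coefficients and $\Gamma'(0)/\Gamma'(1)>2^{-(r+1)}$. Then (2) holds. In particular, it holds when $\kappa>2^{-(r+1)}$, and in that case the reference can be omitted if the seeding law is known. If $\kappa=0$, the upper bound in (6) holds.*

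*Proof.* Put $f=\mu_1-\mu_2$, and write $\Gamma_j$ for the Taylor coefficients. Then

$$
\Gamma(\mu_1)-\Gamma(\mu_2)=f\sum_{j\ge1}\Gamma_j\sum_{i<j}\mu_1^i\mu_2^{j-1-i}=\Gamma'(1)\,fQ. \tag{A.5}
$$

Here $Q$ is a probability measure giving the identity mass at least $\Gamma'(0)/\Gamma'(1)$. Apply Proposition 2 with accuracy $\delta/4$, and use (A.4). We obtain $\|f\|_*\le\delta$ when $\log(1/\varepsilon)=C(\log d)^r\log(1/\delta)$. This proves (2). If $G$ is known, fitting only $\mu$ to the unweighted frequencies gives (A.4) for $\Gamma=G$ directly.

For (6), let $h_i(R)=\mu_i\{X\supseteq R\}$. On $[0,1]$ we have $|G(x)-G(y)|\ge\mathbb P(F=k)|x-y|^k$. Also $G(\mu_i)(\mathcal C(R,\varnothing))=G(h_i(R))$. Hence (A.4) gives $|h_1(R)-h_2(R)|\le C\varepsilon^{\omega/k}$ for all $R$.

The remaining step is standard approximate inclusion–exclusion [8,9]. A conjunction of $d$ literals is uniformly within $\delta/4$ of a multilinear polynomial of degree at most $C_\delta\sqrt d$. By Möbius inversion, its coefficient of $\mathbf 1\{X\supseteq R\}$ has modulus at most $2^{|R|+1}$. Each pattern probability therefore has error at most $\delta/2+\exp(C_\delta\sqrt d\log d)\,\varepsilon^{\omega/k}$. Choosing $\log(1/\varepsilon)$ of order $\sqrt d\log d$ completes the proof. ∎

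## Appendix B. Outcome laws that the experiment cannot distinguish

We return to additive convolution on $\mathbb N_0^d$. A measure *on a block* of channels is carried by vectors that vanish outside that block. For a measure $f$ on specified blocks, let $\langle f\rangle$ be its mass on the event that all their channels are positive. This functional is multiplicative over disjoint blocks. Unused channels remain zero, so the event is a pattern.

We use Le Cam's two-point argument. Suppose that two pattern probabilities differ by more than $2\delta$, while the corresponding one-culture laws are at $\ell^1$ distance at most $\varepsilon$. A successful estimator forces total variation at least $1/3$ between the $n$-culture laws. Hence $n\ge2/(3\varepsilon)$.

### B.1 Concealing a conjunction

Approximating the conjunction of $t$ bits to within $1/3$ requires degree $\Omega(\sqrt t)$ [9]. Linear programming duality turns this into the following statement, which underlies the secret-sharing schemes of [15]. There is an absolute integer $C_0$ such that, for each integer $K\ge1$ and $t=C_0K^2$, some real measure $\psi$ on $\{0,1\}^t$ satisfies

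$$
\|\psi\|=1,\qquad \psi_1:=\psi(1,\ldots,1)\ge1/3,
$$

and has zero marginal on every set of at most $K$ bits. In particular, its total mass is zero.

Put $b=\lceil e^2C_0K\rceil$. A *large count* is an independent uniform variable on $\{1,\ldots,\lceil2de^K\rceil\}$. Shifting a large count by one changes its law by at most $e^{-K}/d$ in norm.

**Lemma 5 (Concealment).** *Let $O_1,\ldots,O_t$ be disjoint sets of channels. Let $g$ be the image of $\psi$ when bit $i$ is written into every channel of $O_i$. A random plan assigns each channel a fixed count and a number of large counts, and $T$ is the law of the resulting totals. Call $i$ exposed if some channel of $O_i$ receives no large count. If the indices are exposed independently, each with probability at most $1/b$, then $\|gT\|\le2e^{-K}$.*

*Proof.* Condition on the plan. Replacing all unexposed bits by zero changes the convolution by at most $e^{-K}$. If at most $K$ indices are exposed, the resulting measure is zero. The other plans have probability at most $\{et/(Kb)\}^K\le e^{-K}$. ∎

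For a first application, take a block of $t$ groups with $q$ channels each. Given $z\in\{0,1\}^t$, choose one channel uniformly and independently in each group. Write $z_i$ into the chosen channel of group $i$, and give every other channel of the block a large count. Call this law $\zeta_z$, and put $\chi=\sum_z\psi(z)\zeta_z$. Then

$$
\langle\chi\rangle=\psi_1,\qquad
\|\chi\,\zeta_{z^{(1)}}\cdots\zeta_{z^{(\ell)}}\|\le2e^{-K}\quad\text{if }q^\ell\ge b. \tag{B.1}
$$

For the inequality, condition on the channels chosen in $\chi$ and apply Lemma 5. An index is exposed exactly when all $\ell$ other factors choose the same channel, which has probability $q^{-\ell}$. Spreading a dual witness over random coordinates is also the device behind the query bounds in [8,10].

**Proposition 6 (No solitary founders).** *If the smallest positive value of $F$ is $k\ge2$, the lower bound in (6) holds, even with $Z=F$.*

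*Proof.* Take $q=\lceil b^{1/(k-1)}\rceil$. The block has $O(K^{2+1/(k-1)})$ channels, so we may choose $K\ge c\,d^{(k-1)/(2k-1)}$.

The measures $\mu_\pm=\sum_z(|\psi(z)|\pm\psi(z))\zeta_z$ are probability laws with difference $2\chi$. Their pattern probabilities differ by $2\psi_1\ge2/3$. For $j\ge k$, factoring the difference of powers and applying (B.1) gives $\|\mu_+^j-\mu_-^j\|\le4je^{-K}$. The two laws of $(F,Y)$ are therefore within $4me^{-K}$. The two-point argument finishes the proof. ∎

### B.2 An approximate eigenvector that changes a pattern

When solitary founders occur, their contribution must be cancelled by cultures with several founders. The construction has two ingredients.

The first is a block that keeps a signal for a long time and then loses it. Given integers $s,L\ge1$, put $J=sL$ and take $t$ groups of $M=b^{2s+1}$ channels. Let $g$ be the image of $\psi$ when each bit is copied throughout its group. Under $T$, each channel of the block is independently zero with probability $\eta=b^{-2/L}$ and receives a large count otherwise. Then

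$$
|\langle T^jg\rangle-\psi_1|\le e^{-K}\quad(0\le j\le J),\qquad
\|T^{J+L}g\|\le2e^{-K}. \tag{B.2}
$$

Indeed, a group that starts at zero is entirely positive after $j\le J$ steps with probability at most $e^{-M\eta^J}=e^{-b}$. This gives the first bound. After $J+L$ steps, a group is exposed with probability at most $M\eta^{J+L}=1/b$. Lemma 5 gives the second.

The other ingredient is a rational function close to one. For a power series, write $|\Phi|_\theta=\sum_j|\Phi_j|\theta^j$.

**Lemma 7.** *Given $0<\theta<1$ and $\epsilon>0$, there is an integer $D\ge2$ with the following property. For every $L\ge1$, some power series $\Phi$ has $|\Phi-1|_\theta\le\epsilon$, and $(1+w)^{DL}\Phi(w)$ is a polynomial of degree at most $DL-L$.*

*Proof.* Fix $\rho\in(\theta,1)$. Put $n=DL$ and $y=(w+\rho^2)/(1+w)$, and define

$$
\Phi(w)=\sum_{l=L}^n\binom nl(1-y)^ly^{n-l}.
$$

The degree claim follows from $1-y=(1-\rho^2)/(1+w)$. For $|w|\le\rho$ we have $|y|\le\rho$, because

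$$
\rho^2|1+w|^2-|w+\rho^2|^2=(1-\rho^2)(\rho^2-|w|^2).
$$

On that disc, the omitted binomial terms total at most $(eD)^L2^L\rho^{n-L}=(2eD\rho^{D-1})^L$. Choose $D$ with $2eD\rho^{D-1}\le\min\{1,\epsilon(1-\theta/\rho)\}$ and apply Cauchy's estimates. ∎

**Proposition 8 (Approximate eigenvector).** *Let $r\ge1$ and $0<|x_0|<1/(2^r-1)$. There are constants $a,c,C>0$ and an integer $D$ with the following property. For every large multiple $s$ of $D$, put $K=s^r/D^{r-1}$. On at most $e^{Cs\log s}$ channels there are a nonnegative measure $\nu$ of mass $1-a$ and a complex measure $f$ such that $\langle f\rangle$ is real and*

$$
\|f\|\le1,\qquad \langle f\rangle\ge c,\qquad \|(\nu-x_0)f\|\le e^{-cK}.
$$

*Proof.* Choose $\theta<1$ close enough to one that the numbers

$$
\beta_i=|x_0|\,\theta^{-2}(1+\theta^{-2})^{i-1},\qquad 1\le i\le r,
$$

have sum $|x_0|\{(1+\theta^{-2})^r-1\}<1$. Call this sum $1-a$. Take $D$ from Lemma 7 with $\epsilon=8^{-r}/2$.

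Put $L_i=(s/D)^{r-i}$ and $J_i=sL_i$. Then $J_1=K$, $L_r=1$ and $J_{i+1}=DL_i$. On $r$ disjoint blocks, construct $(T_i,g_i)$ as in (B.2) with $L=L_i$. The blocks use $rtb^{2s+1}\le e^{Cs\log s}$ channels. Define

$$
\nu=\sum_{i=1}^r\beta_iT_i,\qquad
w_i=\beta_i^{-1}\Big(-x_0+\sum_{j<i}\beta_jT_j\Big).
$$

The measure $w_i$ lies on the first $i-1$ blocks. The choice of the $\beta_i$ gives

$$
\|w_i\|\le\theta^2,\qquad
w_{i+1}=\frac{w_i+T_i}{1+\theta^{-2}},\qquad
\nu-x_0=\beta_r(w_r+T_r). \tag{B.3}
$$

*The first $r-1$ blocks.* Set $f_0=1$. For $1\le i<r$, take $\Phi$ from Lemma 7 with $L=L_i$, and define

$$
f_i=\sum_{j=0}^{J_i}\Phi_j\,w_i^j\,T_i^{J_i-j}f_{i-1}g_i.
$$

This measure lies on the first $i$ blocks. It differs from $f_{i-1}T_i^{J_i}g_i$ by at most $\epsilon\|f_{i-1}\|$ in norm. Thus $\|f_i\|\le(1+\epsilon)^i\le2$. For large $s$, (B.2) gives $|\langle f_i\rangle|\ge|\langle f_{i-1}\rangle|/4-2\epsilon$. By induction, $|\langle f_i\rangle|\ge8^{-i}$.

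Next we bound $\Delta_i=\|w_i^{J_i}f_{i-1}\|$. Initially $\Delta_1\le\theta^{2K}$. For $i<r$, put $n=J_{i+1}=DL_i$, and let $a_j$ be the coefficients of $(1+w)^n\sum_{j\le J_i}\Phi_jw^j$. Then

$$
(w_i+T_i)^nf_i=\sum_{j=0}^{n+J_i}a_j\,w_i^j\,T_i^{n+J_i-j}f_{i-1}g_i,
\qquad \sum_j|a_j|\theta^j\le2^{n+1}.
$$

Up to order $J_i$, these coefficients agree with those of $(1+w)^n\Phi$. Every nonzero term is therefore of one of two kinds:

- If $j\le n-L_i$, it contains $T_i^{J_i+L_i}g_i$, so its norm is at most $4|a_j|\theta^je^{-K}$.
- If $j>J_i$, it contains $w_i^{J_i}f_{i-1}$, so its norm is at most $|a_j|\theta^{j-J_i}\Delta_i$.

Since $1+\theta^{-2}>2$, equation (B.3) gives

$$
\Delta_{i+1}\le2\theta^{-J_i}\Delta_i+8e^{-K}.
$$

We have $\theta^{-J_1}\Delta_1\le\theta^K$, and $J_i=O(K/s)$ for $i\ge2$. Hence $\Delta_r\le e^{-cK}$ for large $s$.

*The last block.* Drop the subscript $r$ from $w,T,g,J$, and put

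$$
f=\sum_{j=0}^J(-w)^jT^{J-j}(1+w)f_{r-1}g.
$$

Its norm is at most $4/(1-\theta)$. Multiplication by $w+T$ makes the sum telescope:

$$
(w+T)f=\{T^{J+1}-(-w)^{J+1}\}(1+w)f_{r-1}g.
$$

Because $L_r=1$, this has norm at most $8e^{-K}+2\Delta_r$.

The first part of (B.2) and a second telescoping give

$$
\langle f\rangle=\psi_1\big\langle\{1-(-w)^{J+1}\}f_{r-1}\big\rangle+O(e^{-K})
=\psi_1\langle f_{r-1}\rangle+o(1).
$$

So $|\langle f\rangle|\ge8^{-r}$ for large $s$. Multiply $f$ by $(1-\theta)/4$ and by a phase that makes $\langle f\rangle$ positive. Equation (B.3) completes the proof. ∎

### B.3 From the eigenvector to two founder laws

**Proposition 9 (Lower bound with a reference).** *Under (1) and (3), the bound (4) holds in either design. For observations of $Y$ alone, it holds without the condition $G''(x_0)=0$.*

*Proof.* Take $\nu,f,a$ from Proposition 8. On a further block, take $\zeta_z$ and $\chi$ from (B.1) with $q=b$. All blocks fit into $d$ channels for some multiple $s$ of $D$ with $s\ge c\log d/\log\log d$. Thus $K\ge c(\log d/\log\log d)^r$.

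Put $\xi=\operatorname{Re}f$, and choose a probability measure $\bar\xi\ge|\xi|$ on the first $r$ blocks. Define

$$
\mu_\pm=\nu+a\sum_z\{|\psi(z)|\bar\xi\pm\psi(z)\xi\}\,\zeta_z.
$$

The measures in braces are nonnegative, and their masses sum to one. Hence $\mu_\pm$ are probability laws. Their difference is $2a\xi\chi$. Their pattern probabilities therefore differ by $2a\langle f\rangle\psi_1$, which is bounded below independently of $d$.

By (B.1), $\|\chi(\mu_\pm-\nu)\|\le2e^{-K}$. Replacing one factor at a time gives

$$
\|\chi(\mu_+^i\mu_-^{j-1-i}-\nu^{j-1})\|\le2(j-1)e^{-K}.
$$

Let $\Gamma$ be $G$ or $\widetilde G$. The factorization (A.5) then yields

$$
\|\Gamma(\mu_+)-\Gamma(\mu_-)\|\le2\|\xi\,\Gamma'(\nu)\|+4\Gamma''(1)e^{-K}.
$$

In both designs, (3) implies $\Gamma'(x_0)=0$. The measure $\Gamma'(\nu)$ is real, and $\|\nu\|,|x_0|\le1$. Factoring each $\nu^j-x_0^j$ gives

$$
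\|\xi\,\Gamma'(\nu)\|\le\|f\{\Gamma'(\nu)-\Gamma'(x_0)\}\|
\le\Gamma''(1)\|f(\nu-x_0)\|\le Ce^{-cK}.
$$

Given $S$, draw $Z\sim\operatorname{Bernoulli}(S/B)$ independently of the culture's founders and marks. This reference satisfies (1), since $\mathbb E[Z^2]/(\mathbb E[Z])^2=B/m$. The complete observation law is

$$
\mathbb P(Y\in\cdot\,,Z=1)=\widetilde G(\mu)/B,\qquad
\mathbb P(Y\in\cdot\,,Z=0)=G(\mu)-\widetilde G(\mu)/B.
$$

The laws under $\mu_+$ and $\mu_-$ are thus within $Ce^{-cK}$, and the two-point argument proves (4). Without a reference, only $\Gamma=G$ is used. ∎

## Appendix C. Explicit seeding laws

**(a)** For probabilities in the ratio $3:3\cdot2^r:4^r$, the derivative $G'(x)$ is proportional to $(1+2^rx)^2$. Condition (3) holds at $x_0=-2^{-r}$, so Proposition 9 applies.

For the upper bound, the reference cancels the cubic term. The combination $\Gamma=3G-\widetilde G$ is a positive multiple of $2x+2^rx^2$. Hence $\Gamma'(0)/\Gamma'(1)=1/(1+2^r)>2^{-(r+1)}$, and Proposition 4 applies. For fixed small $\delta$ and large $d$,

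$$
c\left(\frac{\log d}{\log\log d}\right)^r\le\log N(d,\delta)\le C_\delta(\log d)^r.
$$

This proves (5).

**(b)** If $F\in\{1,2\}$, then $G'$ vanishes at $x_0=-\kappa/(1-\kappa)$. The inequality $|x_0|<1/(2^r-1)$ is equivalent to $\kappa<2^{-r}$. The reference-free parts of Propositions 4 and 9 give the same two bounds.

**(c)** Let $S$ take the values $s_l=1+l\,2^r\pi$ for $l=0,1,2$, with probabilities proportional to $\binom2l e^{s_l}/s_l$. Then $G'(x)=\mathbb E[Se^{S(x-1)}]$ is proportional to $e^x(1+e^{2^r\pi x})^2$. This function has a double zero at $x_0=\mathrm i\,2^{-r}$, so Proposition 9 applies.
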